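# GaussGen: Maliciously Secure Joint Noise Generation with a Constant Number of Multiplications per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private and Byzantine-robust federated learning without a trusted server calls for noise that no participant knows or can bias. Such noise can be generated by secure multiparty computation, but existing samplers assemble each value from secret random bits. They spend at least one secure operation per bit of precision, and more as the security parameter grows. We show that a constant number of operations per value is enough. Over a prime field $\mathbb F_p$, our initial protocol UniGen generates $d$ secret uniform integers with $O(d)+\operatorname{polylog}p$ secure operations. Our final protocol GaussGen generates $d$ discrete Gaussian samples, of scale up to $p^{1/3}$, at the same cost. The count includes all inputs, multiplications and openings, and its constant depends on neither the precision nor the number of clients. The statistical error per sample is negligible in $p$, and no computational assumption is needed. The cost is optimal up to a constant factor. With Shamir sharing and fewer than one third of the clients malicious, joint generation uses only a constant factor more communication than a trusted dealer who hands out shares of the noise.

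## 1 Introduction

In federated learning (FL), clients train a common model by repeatedly summing their updates. Differential privacy (DP) is obtained by adding Gaussian noise to each sum. When the server is not trusted, the clients must supply this noise. If each client adds its own part [23], then a coalition can subtract the parts that it knows, so the total variance must be increased. Byzantine clients can also disguise an attack as noise.

Gu, Li and Xiong [21] identified both problems when designing DP-BREM⁺. Their protocol verifies and aggregates secret-shared updates as in EIFFeL [30], and generates one noise vector jointly by secure multiparty computation (MPC). For every pair of coordinates in every round, the clients produce secret random bits and evaluate a logarithm, a square root, a sine and a cosine on them. Fu and Wang [20] later attacked finite-precision continuous samplers, including this one. A sampler should therefore come with a statistical guarantee for the discrete distribution that it actually outputs.

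Samplers with such guarantees have been studied since Dwork et al. [14], and their cost has been reduced repeatedly [8, 32, 19, 18, 27]. These samplers build noise from secret bits. Noise of scale $\sigma$, measured in units of the fixed-point grid, has about $\log_2\sigma$ bits of entropy. Hence this approach cannot go below $\log_2\sigma$ operations per coordinate, while a trusted dealer needs only one.

In this paper, we close this gap up to a constant factor. The entropy of our noise comes from integers that clients sample in the clear. Secure computation usually looks only at a constant number of their leading digits. The rare coordinates that need more digits are repaired without revealing which ones they are. Table 1 compares the approaches. Our main contributions are:

1) We propose UniGen, which generates secret uniform integers at constant amortized cost against malicious clients (Theorem 2). Its main tool applies an expensive procedure to a hidden sparse subset of a batch, at constant cost per item (Lemma 3).

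2) We propose GaussGen, which generates discrete Gaussian noise at constant amortized cost (Theorem 3). It gives secure aggregation the privacy and the noise variance of the central model, with a constant multiple of a dealer's communication (Corollary 1).

3) We show that the cost is optimal up to a constant factor, and that no sampler built from secret bits attains it (Theorem 1).

Our results are asymptotic. The constants are large, and we make no claim about running time at present parameter sizes.

**Table 1: Comparison of noise generation with $f$ of $n$ clients malicious**

| Approach | Coalition's access to the noise | Secure operations per coordinate |
|---|---|---|
| Local noise [23] | knows its own part; variance grows by $n/(n-f)$ | none beyond aggregation |
| Secret bits and Box–Muller [21] | none, but see [20] | at least $\log_2\sigma$ at full precision |
| Discrete samplers from secret bits [32, 18, 27] | none | at least $\log_2\sigma$ |
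| **GaussGen** | none | $O(1)$ |
| Trusted dealer | none | 1 |

## 2 Preliminaries

Let $p$ be a prime and $w=\lceil\log_2p\rceil$. Fix an integer $c\ge1$, and let $\kappa=w^c$ be the statistical security parameter. The usual setting, in which the field is at least as long as the security parameter, is $c=1$. Hidden constants depend only on $c$, and $p$ exceeds a constant that depends only on $c$. We write $\mathsf{poly}$ for $w^{O(1)}$.

Let $M$ be the largest power of two with $M^4\le\sqrt w$. A *digit* is a base-$M$ digit. Let $K$ be a constant, which is fixed in Appendix E. The *leading digits* of an integer $U\in[0,Q)$ are the first $K$ digits of $U/Q$.

### 2.1 The Discrete Gaussian

Let $\varphi(x)=e^{-x^2/2\sigma^2}$. The discrete Gaussian $\mathcal D_\sigma$ gives each integer $x$ probability proportional to $\varphi(x)$. We use the following facts from [6].

- $\sum_{x\in\mathbb Z}\varphi(x)\ge\sqrt{2\pi}\,\sigma$, and $\Pr_{\xi\sim\mathcal D_\sigma}[|\xi|\ge t\sigma]\le2e^{-t^2/2}$.
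- Adding $\mathcal D_\sigma^{\otimes d}$ to an integer query with L2-sensitivity $\Delta$ satisfies $(\Delta^2/2\sigma^2)$-zero-concentrated DP (zCDP).

The zCDP parameters add under adaptive composition, and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP [5].

### 2.2 The Arithmetic Black Box

We use the standard abstraction of secret-shared computation [12]. A black box stores secret elements of $\mathbb F_p$ and offers four operations, each of cost 1:

- $\mathsf{Input}$ stores a value chosen by one client. A missing input is 0.
- $\mathsf{Rand}$ stores a uniform field element.
- $\mathsf{Mul}$ stores the product of two stored values.
- $\mathsf{Open}$ publishes a stored value.

Affine combinations with public coefficients are free, since they are computed locally on shares. The *cost* of a protocol is its expected number of operations.

**Realization.** If $f<n/3$ of the $n$ clients are malicious, Shamir sharing realizes the box with perfect security and guaranteed output. The total communication is $O(n)$ field elements per operation, plus $n^{O(1)}$ per layer of parallel operations [4].

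**Standard Subprotocols.** Call a subprotocol *silent* if the values it opens have a fixed public distribution, even conditioned on everything before the call and on its outputs. Its internal randomness is discarded. The following subprotocols are silent [3, 11].

- A secret uniform bit costs $O(1)$. Opening it gives a public coin.
- A Boolean circuit of size $G$ on secret bits costs $O(G)$.
- Inverting an invertible secret $k\times k$ matrix costs $O(k^3)$.
- Decomposing a secret field element into bits costs $O(w^2)$.

Some of these retry until an event of probability at least $1/2$ occurs. We stop every such loop after $2\kappa$ attempts, which adds error $2^{-2\kappa}$ per loop.

### 2.3 Three Classical Results

**Weil's Bound** [25, Theorem 5.41]. Let $\chi$ be the quadratic character of $\mathbb F_p$. For every nonempty $I\subseteq\mathbb F_p$,
$$\Big|\sum_{\tau\in\mathbb F_p}\prod_{x\in I}\chi(\tau+x)\Big|\le(|I|-1)\sqrt p.$$

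**Four Squares** [28]. Every nonnegative integer can be written as a sum of four squares in expected polynomial time.

**Spielman's Codes** [31]. There is a constant $\gamma>0$ with the following property. For every $\ell_0$, there is a binary linear code of length $\ell\in[\ell_0,O(\ell_0)]$ whose dimension and distance are both at least $\gamma\ell$. Its encoder has $O(\ell)$ two-input XOR gates and depth $O(\log\ell)$.

## 3 Problem Statement and Motivation

### 3.1 Problem Statement

**System Model.** There are $n<p/2$ clients with access to the box, and a server that sees all opened values. The clients want a secret noise vector $\boldsymbol\xi$, which will later be added to a secret sum of verified updates.

**Threat Model.** A computationally unbounded adversary corrupts the server and a set of $f\le n/2$ clients, chosen before the protocol starts. Corrupted clients may give arbitrary inputs. The adversary's $\mathsf{View}$ consists of its own state and all opened values.

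**Objectives.** The noise must have the right distribution under every attack, and must be independent of what the adversary sees.

**Definition 1 (Secure Generation).** A protocol *generates* a distribution $\mathcal D$ with error $\zeta$ if, for every adversary, its secret output $\boldsymbol\xi$ satisfies
$$\mathrm{TV}\big((\mathsf{View},\boldsymbol\xi),(\mathsf{View},\boldsymbol\xi^*)\big)\le\zeta,$$
where $\boldsymbol\xi^*\sim\mathcal D$ is independent of $\mathsf{View}$, and integers are read modulo $p$.

### 3.2 Challenges and Baseline

We first record what any solution must pay.

**Theorem 1 (Lower Bounds).** *Suppose that a protocol generates $\mathcal D_\sigma^{\otimes d}$ with error $\zeta\le1/2$, where $1\le\sigma\le p^{1/3}$.*

*1) Its cost is at least $(1-\zeta-1/\sigma)d$.*

*2) If its output is determined by the opened values and $b$ secret bits, then $b\ge d\log_2\sigma-1$.*

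*Proof.* See Appendix A. ∎

**Baseline: summing client contributions.** A single $\mathsf{Input}$ can carry many bits of entropy. Let $f+1$ clients each input a uniform integer in $[0,Q)$, and reduce the sum modulo $Q$, as in [15]. The result is uniform and hidden from the coalition. This baseline has three limitations.

**Limitation 1: reduction depends on every bit.** The box computes modulo $p$, so it must find out how often the sum wraps around $Q$.

**Example 1 (Hidden Carries).** Take $Q=10^6$. The sum $73{*}{*}{*}{*}+41{*}{*}{*}{*}$ wraps around whatever the missing digits are. For $73{*}{*}{*}{*}+26{*}{*}{*}{*}$, more digits are needed. This case is rare, but announcing it would reveal that the result is close to $0$ or $Q$.

**Limitation 2: too many inputs.** Each output consumes $f+1$ inputs, and each input needs a range check.

**Limitation 3: the output is not Gaussian.** The usual transformations require high-precision arithmetic on every sample.

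## 4 UniGen

### 4.1 Building Blocks

We use three tools, whose proofs are in Appendix B. The first two adapt known techniques: quadratic characters [16, 1], and range proofs by sums of squares [26, 10].

**Lemma 1 (Lookup).** *Any public predicate of a secret integer in $[0,D)$, where $D\le\sqrt w$, can be evaluated silently at cost $O(1)$. The protocol uses one public constant, which can be found in expected time $2^{D}\cdot\mathsf{poly}$.*

In particular, any predicate of four secret digits costs $O(1)$.

**Lemma 2 (Range Check).** *Let a client input a batch of $H=\kappa w^2$ values, each claimed to lie in a public range $[0,b]$ with $b\le p^{1/3}$. The batch can be checked at cost $O(H)$. An honest batch always passes, and the opened values do not depend on it. A batch with a false claim passes with probability at most $2^{-2\kappa}$. All batches share $\mathsf{poly}$ public coins, drawn after the inputs.*

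**Lemma 3 (Hidden Repair).** *Consider $m$ items, each consisting of $r=O(1)$ secret field elements and a secret flag bit. Let $\mathsf{Slow}$ be a silent, possibly randomized procedure from $\mathbb F_p^r$ to $\mathbb F_p^r$, with cost at most an integer $G\le\mathsf{poly}$. Put*
$$k=2\kappa,\qquad B=k^4+kG.$$
*Suppose that the flags are independent and each is 1 with probability at most $1/(2B)$. Then $\mathsf{Slow}$ can be applied silently to exactly the flagged items, at cost $O(m+B)$ and with error $O(m+B)2^{-2\kappa}$.*

*Proof.* (Sketch) Free linear maps compress the flagged items of a block into $k\times k$ matrices. These matrices have a common eigenbasis, and their eigenvalues are the flagged values. We extract the eigenvalues, run $\mathsf{Slow}$, and return the results by polynomial interpolation. ∎

### 4.2 Algorithm Design

**The Mixing Matrix.** Take a Spielman code of length $\ell=\Theta(\kappa)$, with $\ell\ge4\kappa/\gamma^2$, and let $\ell'$ be its dimension. Replace each XOR in its encoder by an integer addition. The circuit now computes a nonnegative integer matrix $E\in\mathbb Z^{\ell\times\ell'}$, and the columns of $E\bmod2$ form a basis of the code.

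Fix a constant $g$ with $2^{-g}\le\gamma/2$. A committee has $\ell$ *seats*, each with $g$ members. Let $A\in\mathbb Z^{\ell'\times g\ell}$ be the map that adds the contributions within each seat and then applies $E^\top$. One group of $g\ell$ contributions thus produces $\ell'=\Omega(g\ell)$ outputs, which addresses Limitation 2.

> **Algorithm 1: UniGen**
>
> **Input:** a power of two $Q$ and a count $d$. Put $q=Q/M^{3K}$.
>
> 1. Using public coins, choose the $g\ell$ committee members independently and uniformly from the clients. Repetitions are allowed.
> 2. For each of $\lceil d/\ell'\rceil$ groups, each member draws $u$ uniformly from $[0,Q)$ and writes $u=qh+t$ with $0\le t<q$. It inputs $t$ and the $3K$ digits of $h$.
> 3. Check all ranges by Lemma 2. Replace every failed batch by zeros.
> 4. In each group, compute $\hat{\mathbf h}=A\mathbf h\bmod M^{3K}$ digit by digit, and compute $\hat{\mathbf t}=A\mathbf t$.
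> 5. Set $U_j=q\hat h_j+\hat t_j$, and take the first $K$ digits of $\hat h_j$ as its leading digits. Flag $j$ if digits $K+1,\dots,2K$ of $\hat h_j$ all equal $M-1$.
> 6. Use Lemma 3 to reduce each flagged $U_j$ modulo $Q$ and recompute its leading digits.
>
> **Output:** $U_1,\dots,U_d$ and their leading digits, all secret.

### 4.3 Security and Cost Analysis

**Theorem 2 (Uniform Integers).** *Let $Q$ be a power of two with $2^{w^{1/4}}\le Q\le p^{1/3}$, and let $d\le2^\kappa$. UniGen generates $d$ independent uniform integers in $[0,Q)$, together with their leading digits. Its cost is $O(d)+\mathsf{poly}$ and its error is $(O(d)+\mathsf{poly})2^{-2\kappa}$.*

*Proof.* (Sketch) The distance of the code makes $A\mathbf u\bmod Q$ uniform whatever the coalition contributes. The low parts $t$ can change the leading digits only at flagged positions. See Appendix C for the full proof. ∎

**Interpretation of Theorem 2.** Almost all of the entropy lies in the low parts $t$. After the range check, they are mixed by a free linear map, and only a small fraction of the results is ever decomposed into bits. This is how UniGen avoids the second bound of Theorem 1.

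## 5 GaussGen

### 5.1 Challenges

Rejection sampling suits MPC, because the accept bits may be published. Two difficulties remain. First, the proposal must reach far into the tails while keeping a constant acceptance rate. A lookup returns only one bit, so it cannot select among a growing number of scales. We use strips whose positions and widths are rational functions of one secret digit, which the box computes by field inversion.

Second, the acceptance probability depends on more digits than one lookup can read. We factor it into a constant number of terms that involve three digits each, and one term that is almost 1.

### 5.2 Design of GaussGen

Let $\sigma$ be an integer with $2^{\sqrt w}\le\sigma\le p^{1/3}$, and put $P=(M+1)!$. Choose powers of two $Q,Q',Q''$ with
$$2\sigma M\le PQ<4\sigma M,\qquad Q'=2^{\lceil w^{1/4}\rceil},\qquad\sigma\kappa\le Q''<2\sigma\kappa.$$
Since $\log P=O(w^{1/8}\log w)$, for large $p$ we have
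$$PM^K\le Q',\qquad2Q'M^K\le Q\le\sigma.\tag{1}$$
Put $S=P\lfloor Q'/P\rfloor$ and $N=Q-S$. Then $S\ge Q'/2$ and $N\ge Q/2$.

**The Strips.** For $a\in\{1,\dots,M\}$, define the integers
$$s_a=\frac Pa-\frac P{a+1},\qquad o_a=N\Big(\frac P{a+1}-\frac P{M+1}\Big).\tag{2}$$
The intervals $[o_a,o_a+Ns_a)$ partition $[0,X)$, where $X=NPM/(M+1)\ge\sigma M/2$.

**The Thresholds.** For $V\in[0,Q)$ with leading digits $v_1,\dots,v_K$, put
$$x_0=o_a,\qquad x_i=s_av_iQ/M^i\ \ (1\le i\le K),\qquad\hat x=\sum_{i=0}^Kx_i.$$
Let $\eta=M^{3-K}$. For a candidate $x$ and $0\le i,j\le K$, define
$$\theta_{00}=\frac{M^2\varphi(x_0)}{5a(a+1)},\qquad\theta_{ij}=e^{-x_ix_j/2\sigma^2}\ \ ((i,j)\ne(0,0)),\qquad\theta'=\frac{e^{-\eta}\varphi(x)}{\varphi(\hat x)}.\tag{3}$$
Each $\theta_{ij}$ depends only on $a$ and at most two digits of $V$. Finally, let
$$\Lambda=\frac{e^{-\eta}MS}{5PQQ'}.$$

> **Algorithm 2: One Trial of GaussGen**
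>
> 1. Draw independently and uniformly: $a\in\{1,\dots,M\}$, integers $V\in[0,Q)$ and $V'\in[0,Q')$, a sign $\beta$, and reals $Y_*,Y',Y_{ij}\in[0,1)$.
> 2. If $Y_*<M^{-K}$, draw an integer $x$ uniformly from $[X,X+Q'')$. Accept with probability $(M^K-1)Q''\Lambda\varphi(x)$.
> 3. Otherwise, put $Z=s_aV+V'-S$ and $x=o_a+Z$. Accept if $V'<S$, $0\le Z<Ns_a$, $Y'<\theta'$, and $Y_{ij}<\theta_{ij}$ for all $i,j$.
> 4. If $x=0$ and $\beta=-1$, change the decision to reject.
>
> **Output:** the accept bit and $\beta x$.

**Lemma 4 (Distribution of a Trial).** *A trial accepts with probability at least $1/100$. Conditioned on acceptance, its output has distribution $\mathcal D_\sigma$ conditioned on $|\xi|<X+Q''$.*

The *finite-precision trial* truncates the real variables to $3\kappa$ bits. It replaces each threshold by a $3\kappa$-bit approximation in $[0,1)$, computed by one fixed routine with error $O(2^{-3\kappa})$. Under the natural coupling, it differs from Algorithm 2 with probability $O(2^{-3\kappa})$.

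**Lemma 5 (Fast Path).** *Suppose that the box holds $a,V,V',\beta$, the leading digits of $V$ and $V'$, and the first $K$ digits of each real variable. At cost $O(1)$, it can silently compute a flag and a provisional result. The flag is 1 with probability at most $2M^{4-K}$. If the flag is 0, the result equals that of the finite-precision trial, whatever its remaining random bits are.*

Both proofs are in Appendix D.

**Three-Phase Design.** GaussGen runs $200(d+8\kappa)$ trials in parallel.

**Phase 1: Uniform Generation.** Call UniGen once with $Q$ and once with $Q'$. This supplies $V$, $V'$ and, from a constant number of further outputs per trial, all other random digits. The signs come from secret bits.

**Phase 2: Evaluation and Repair.** Run the fast path on every trial, and then apply Lemma 3. Here $\mathsf{Slow}$ decomposes the stored values into bits, draws the remaining random bits, and evaluates the finite-precision trial by a Boolean circuit.

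**Phase 3: Selection.** Open the accept bits, and keep the outputs of the first $d$ accepted trials. Any missing output is set to 0.

### 5.3 Security and Cost Analysis

**Theorem 3 (Gaussian Noise at Constant Cost).** *Let $\sigma$ be an integer with $2^{\sqrt w}\le\sigma\le p^{1/3}$, and let $d\le2^\kappa$. Against any $f\le n/2$ malicious clients, GaussGen generates $\mathcal D_\sigma^{\otimes d}$ with error at most $d\,2^{-\kappa}$ and cost*
$$O(d)+\mathsf{poly}.$$
*Neither term depends on $n$ or $\sigma$. The protocol has $\mathsf{poly}$ layers of parallel operations, and uses $\mathsf{poly}$ expected local work per coordinate.*

*Proof.* See Appendix E. ∎

**Corollary 1 (Private Aggregation at a Dealer's Cost).** *Let $f<n/3$, let $\sigma$ be as in Theorem 3, and let $Td\le2^\kappa$. Consider $T$ rounds, each of which opens a secret sum in $\mathbb Z^d$ after adding noise from GaussGen. Suppose that, for every fixed history and fixed client coins, changing one honest record moves each sum by at most $\Delta$ in L2-norm. Put $\varrho=T\Delta^2/2\sigma^2$ and $\epsilon=\varrho+2\sqrt{\varrho\ln(1/\delta)}$. Then:*

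**1) Privacy.** *The joint view of the server and the malicious clients satisfies record-level $(\epsilon,\ \delta+(1+e^\epsilon)Td\,2^{-\kappa})$-DP.*

**2) Integrity.** *Under every attack, the noise is within distance $Td\,2^{-\kappa}$ of $\mathcal D_\sigma^{\otimes Td}$.*

**3) Communication.** *Generating the noise takes $O(nTd)+(nw)^{O(1)}$ field elements in expectation. A dealer who sends every client its shares uses $nTd$.*

**Remark: the range of $\sigma$.** The lower bound on $\sigma$ does not restrict DP applications. Multiplying the sum and $\sigma$ by the same public integer leaves $\Delta/\sigma$ unchanged, and about $\sqrt w$ extra bits suffice. The upper bound asks that field elements be three times as long as $\sigma$. Thus the theorem does not rely on an oversized field.

**Remark: public constants.** Lemma 1 is used for $O(1)$ different predicates. Their constants depend only on $(p,\sigma,c)$. They are found once in expected time $2^{O(\sqrt w)}=p^{o(1)}$, and anyone can check them in time $\mathsf{poly}$.

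**Remark: other uses.** Comparing leading digits with a public threshold, and repairing ties by Lemma 3, gives secret coins of any bias at constant amortized cost. Theorem 2 also supplies, for lengths in its range, the bounded random masks used in fixed-point truncation [7].

## 6 Related Work

**Secure Noise Sampling.** Dwork et al. [14] introduced joint noise generation with malicious participants. Champion, shelat and Ullman [8] reduced the amortized cost of a biased coin from $O(\kappa)$ to $O(\log\kappa)$ gates by hiding the running time of a lazy comparison. Hiding lazy evaluation is also our starting point. Wei et al. [32] gave discrete Gaussian samplers, Fu and Wang [19] benchmarked the area, and recent protocols use table lookups [18, 27]. Many of these works use Boolean gates, which are cheaper than field operations, and they remain the practical choice. Kalinin and Pagh [24] make the number of private random bits independent of the noise scale for a single curator. Their measure is randomness rather than secure computation. Fully homomorphic encryption can reduce communication further, under computational assumptions.

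**Techniques.** The closest work to UniGen is the edaBits protocol of Escudero et al. [15], which sums private contributions and removes the overflow with full binary adders. Extracting secret randomness with a code is due to Chor et al. [9], and Ishai et al. [22] made such extraction linear-size. Random-sum tests against wrap-around appear in [10, 29]. Lemma 3 is related to oblivious compaction [2] and to the compression of sparse encrypted vectors [17]. In the latter, the recipient decodes in the clear. Factoring an exponential acceptance probability into independent coins is used in BLISS [13].

## 7 Conclusions

This paper determines the amortized cost of maliciously secure Gaussian noise in the arithmetic black box: it is $\Theta(1)$ operations per coordinate. We first generated uniform integers from client contributions while usually examining only their leading digits. We then converted them to Gaussian samples by a rejection sampler with the same property. Removing the trusted noise generator from private aggregation therefore costs only a constant factor in communication, and nothing in variance. Reducing the constants, and achieving the same cost in a constant number of rounds, remain open.

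## A Proof of Theorem 1 (Lower Bounds)

Since $\sigma\le p^{1/3}$, the sum of $\varphi$ over any residue class modulo $p$ is at most 2. Each residue therefore has probability at most $2/(\sqrt{2\pi}\sigma)\le1/\sigma$ under $\mathcal D_\sigma$.

**Part 1.** Every stored value is a public affine combination of results of $\mathsf{Input}$, $\mathsf{Rand}$ and $\mathsf{Mul}$. If an execution uses fewer than $d$ operations, then $\boldsymbol\xi$ lies in an affine hyperplane determined by $\mathsf{View}$. An independent $\boldsymbol\xi^*$ lies in this hyperplane with probability at most $1/\sigma$. Hence such executions have probability at most $\zeta+1/\sigma$.

**Part 2.** Given $\mathsf{View}$, the output lies in a set of at most $2^b$ vectors. The vector $\boldsymbol\xi^*$ lies in this set with probability at most $2^b\sigma^{-d}$. Thus $2^b\sigma^{-d}\ge1-\zeta\ge1/2$. ∎

## B Proofs of the Building Blocks

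**Proof of Lemma 1.** Let $\psi$ be the predicate. Call $\tau$ *good* if $\chi(\tau+x)=(-1)^{\psi(x)}$ for all $x\in[0,D)$. Expanding the product and applying Weil's bound gives
$$\sum_\tau\prod_{x=0}^{D-1}\big(1+(-1)^{\psi(x)}\chi(\tau+x)\big)\ge p-2^DD\sqrt p.$$
A good $\tau$ contributes $2^D$. Each of the $D$ values $\tau=-x$ contributes at most $2^D$, and all other values contribute 0. So at least $p2^{-D}-D\sqrt p-D\ge p2^{-D-1}$ values are good, and random search finds one in the stated time.

Fix a good $\tau$ and a public non-residue $\nu$. Draw a secret bit $b$ and a secret field element $r$, and open
$$y=r^2\big(1+b(\nu-1)\big)(\tau+x).$$
Retry if $y=0$, which happens exactly when $r=0$. Otherwise $y$ is uniform on $\mathbb F_p^*$ for every $x$, and $\chi(y)=(-1)^{b+\psi(x)}$. Output the secret value $b$ if $\chi(y)=1$, and $1-b$ otherwise. ∎

**Proof of Lemma 2.** With each value $x$, the client inputs $y_1,\dots,y_4\in[0,b]$ such that $x(b-x)=\sum_iy_i^2$. The box opens $x(b-x)-\sum_iy_i^2$, which must be 0.

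Put $L=5H\lfloor p^{1/3}\rfloor$. Public coins then select $2\kappa$ independent uniform subsets of the $5H$ inputs. For each subset, the box decomposes the sum into bits and opens only whether it lies in $[0,L]$. The batch passes if all tests succeed. The cost is $O(H+\kappa w^2)=O(H)$. For an honest batch, all these openings have fixed values.

Represent the inputs by integers in $(-p/2,p/2)$. Suppose that one has absolute value greater than $L$. Two subsets that differ only in this input cannot both pass, so each test succeeds with probability at most $1/2$.

Otherwise, $|x(b-x)-\sum_iy_i^2|\le6L^2<p$. An equation that holds modulo $p$ then holds over the integers. It gives $x(b-x)\ge0$, that is, $0\le x\le b$. ∎

**Proof of Lemma 3.** Split the items into blocks of size $B$, padding with unflagged items. A block has more than $k$ flags with probability at most $\binom Bk(2B)^{-k}\le2^{-2\kappa}$. Consider a block with $F\le k$ flags.

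*Padding.* Append $k$ dummy items with value zero, and flag the $s$-th one if $F<s$. These flags are polynomials in $F$ of degree at most $k$, so they cost $O(k)$ in total. The flags $e_1,\dots,e_{B+k}$ now contain exactly $k$ ones, at secret positions $i_1<\dots<i_k$.

*Compression.* Let $\mathbf n_i=(1,i,\dots,i^{k-1})$, and let $W$ be the matrix with rows $\mathbf n_{i_1},\dots,\mathbf n_{i_k}$. It is an invertible Vandermonde matrix because $B+k<p$. It appears only in the analysis. For a secret vector $\mathbf v$, define
$$\Gamma(\mathbf v)=\sum_ie_iv_i\,\mathbf n_i^\top\mathbf n_i=W^\top\operatorname{diag}(v_{i_1},\dots,v_{i_k})\,W.$$
Computing it takes only the $B+k$ products $e_iv_i$. The matrix $\Gamma(\mathbf 1)=W^\top W$ is invertible. At a further cost of $O(k^3)$, we obtain
$$J(\mathbf v)=\Gamma(\mathbf 1)^{-1}\Gamma(\mathbf v)=W^{-1}\operatorname{diag}(v_{i_1},\dots,v_{i_k})\,W.$$

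*Extraction.* The prefix sums $\pi_i=\sum_{j\le i}e_j$ are free, and $\pi_{i_s}=s$. Let $L_s$ be the Lagrange polynomial on $\{1,\dots,k\}$ that equals 1 at $s$. Then
$$\Pi_s=L_s(J(\boldsymbol\pi))=W^{-1}\mathbf b_s\mathbf b_s^\top W,$$
where $\mathbf b_s$ is the $s$-th standard basis vector. All $\Pi_s$ are public linear combinations of the first $k$ powers of $J(\boldsymbol\pi)$, so together they cost $O(k^4)$. For each of the $r$ components $\mathbf v$ of the items, compute
$$\operatorname{tr}\big(\Pi_sJ(\mathbf v)\big)=v_{i_s}\qquad(1\le s\le k).$$
This puts the $s$-th flagged item in a known storage location. Run $\mathsf{Slow}$ on these $k$ items.

*Insertion.* Let $y_1,\dots,y_k$ be one component of the results. Compute $\mathbf z=\sum_sy_s\Pi_s\mathbf b_1$. Since $W\mathbf b_1$ is the all-ones vector, $W\mathbf z=(y_1,\dots,y_k)^\top$. In other words, $\mathbf n_{i_s}\mathbf z=y_s$. Each $\mathbf n_i\mathbf z$ is free, and the update
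$$v_i\leftarrow v_i+e_i(\mathbf n_i\mathbf z-v_i)$$
replaces exactly the flagged entries, using $B$ multiplications.

A block costs $O(r(B+k^4)+kG)=O(B)$. Values are opened only inside the matrix inversion and $\mathsf{Slow}$, which are silent. A union bound over blocks and retry loops gives the error. ∎

## C Proof of Theorem 2 (Uniform Integers)

**The Matrix $A$.** Reversing the wires of the circuit for $E$ gives a circuit for $E^\top$, because each matrix entry counts the paths between an input and an output. The reversed circuit needs at most one addition per wire. Hence $A$ is computed by $O(\ell)$ additions.

The encoder has depth $O(\log\ell)$, so the entries of $E$ are $\ell^{O(1)}$. The row sums of $A$ are therefore $\ell^{O(1)}$. By the choice of $K$ in Appendix E, they are at most $M^K$.

**Uniformity.** Call a seat *bad* if all its members are corrupted. Seats are bad independently, each with probability at most $2^{-g}\le\gamma/2$. By Hoeffding's inequality, fewer than $\gamma\ell$ seats are bad, except with probability $e^{-\gamma^2\ell/2}\le2^{-2\kappa}$. Assume this, and assume that no false range claim passes.

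Condition on the adversary's view after Line 3. This fixes the corrupted contributions. By Lemma 2, the honest contributions remain independent and uniform.

No nonzero codeword is supported on the bad seats. The rows of $E$ at the other seats thus have rank $\ell'$ modulo 2. They contain an $\ell'\times\ell'$ submatrix with odd determinant, which is invertible modulo every power of two. The totals of these seats are independent and uniform modulo $Q$. It follows that $A\mathbf u\bmod Q$ is uniform. The same argument shows that $\hat{\mathbf h}=A\mathbf h\bmod M^{3K}$ is uniform. Different groups are independent.

**Correctness.** We have
$$(A\mathbf u)_j\equiv q\hat h_j+\hat t_j\pmod Q,\qquad0\le\hat t_j<qM^K.$$
The right side of the congruence is less than $2Q<p$, so the box holds it as an integer.

Suppose that $j$ is not flagged. The last $2K$ digits of $\hat h_j$ then represent at most $M^{2K}-M^K-1$. Adding $\lfloor\hat t_j/q\rfloor<M^K$ causes no carry into the first $K$ digits. So $U_j<Q$, and Line 5 gives the correct value and leading digits.

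Since $\hat{\mathbf h}$ is uniform, the flags are independent, and each is 1 with probability $M^{-K}$. The repair in Line 6 is one bit decomposition, of cost $O(w^2)$. By the choice of $K$, Lemma 3 applies. The output is therefore $A\mathbf u\bmod Q$ with its leading digits. Lines 4–6 are silent, so it remains independent of the view. A union bound over the committee, batches, blocks and retry loops gives the stated error.

**Cost.** Line 1 costs $\mathsf{poly}$. A group uses $(3K+1)g\ell=O(\ell')$ inputs, which Lemma 2 checks at constant cost each. Padding each member's last batch adds $\mathsf{poly}$.

An addition modulo $M^{3K}$ needs $3K$ carry bits. Each carry is a predicate of an integer in $[0,2M)$, so it costs $O(1)$ by Lemma 1. The new digits are then linear combinations. Thus Line 4 costs $O(\ell')$ per group. Each flag costs $O(K)$, and Line 6 costs $O(d)+\mathsf{poly}$.

Because loops are cut off, a failure increases the cost by at most a factor $\mathsf{poly}$. Failures have probability $O(2^{-\kappa})$, so they do not affect the expected cost. ∎

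## D Proofs of Lemmas 4 and 5 (Trials)

**Proof of Lemma 4.** We first check that all thresholds are probabilities.

*The terms $\theta_{ij}$.* All $x_i$ are nonnegative, so $\theta_{ij}\le1$ for $(i,j)\ne(0,0)$. Put $z=M/(a+1)$. Since $NP\ge\sigma M$, equation (2) gives $o_a/\sigma\ge\max\{z-1,0\}$. Also $M^2/(a(a+1))\le2z^2$. The function $2z^2\exp(-\max\{z-1,0\}^2/2)$ is maximized at $z=2$, where it equals $8e^{-1/2}<5$. Hence $\theta_{00}\le1$.

*The term $\theta'$.* Suppose that the two range conditions in Line 3 hold. By (1),
$$|x-\hat x|\le PQM^{-K}+Q'\le5\sigma M^{1-K}.$$
Moreover, $0\le x\le4\sigma M$ and $0\le\hat x\le5\sigma M$. Thus $|x^2-\hat x^2|/2\sigma^2\le23M^{2-K}\le\eta$, and
$$1-2\eta\le\theta'\le1.\tag{4}$$

*The tail.* The parameter choices give $1/(80\sigma)\le\Lambda\le1/(10\sigma)$. The probability in Line 2 is therefore at most $M^K\kappa e^{-M^2/8}$, which is less than 1 for large $p$.

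*Output probabilities.* Fix $a$ and an integer $Z\in[0,Ns_a)$. We count the pairs $(V,V')$ with $V'<S$ and $s_aV+V'=Z+S$. Since $s_a$ divides $S$, exactly $S/s_a$ values $V'\in[0,S)$ have the required residue modulo $s_a$. For each of them,
$$0<V=\frac{Z+S-V'}{s_a}<N+S=Q.$$
So there are exactly $S/s_a$ pairs. By (3), for every such pair,
$$\theta'\prod_{i,j}\theta_{ij}=\frac{e^{-\eta}M^2}{5a(a+1)}\,\varphi(x).$$
Each $x\in[0,X)$ lies in exactly one strip. Given that Line 3 runs, it accepts this $x$ with probability
$$\frac1M\cdot\frac{S}{s_aQQ'}\cdot\frac{e^{-\eta}M^2}{5a(a+1)}\,\varphi(x)=\Lambda\varphi(x),$$
where we used $s_a\,a(a+1)=P$. The unconditional probability is $(1-M^{-K})\Lambda\varphi(x)$. Line 2 gives each $x\in[X,X+Q'')$ this same expression.

After the sign and Line 4, every integer $\xi$ with $|\xi|<X+Q''$ is accepted with probability $\frac12(1-M^{-K})\Lambda\varphi(\xi)$. This proves the claim about the distribution. The sum of $\varphi$ over this range is at least $2\sigma$, so the acceptance probability is at least $(1-M^{-K})/80\ge1/100$. ∎

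**Proof of Lemma 5.** Set the flag if any of the following holds.

1. The first $K$ digits of $Y_*$ are all 0.
2. The leading digits of $V$ are all 0, or are all $M-1$.
3. The leading digits of $V'$ are all $M-1$.
4. The first $K-4$ digits of $Y'$ are all $M-1$.
5. For some $i,j$, the first $K$ digits of $Y_{ij}$ equal those of the rounded $\theta_{ij}$.

The total probability is at most $M^{4-K}+((K+1)^2+4)M^{-K}\le2M^{4-K}$.

*Correctness.* Suppose that none of these events holds. By the first, Line 3 runs. By the third and (1),
$$V'<Q'-Q'M^{-K}\le Q'-P<S.$$
By the second and (1), $2Q'\le V<Q-2Q'\le N$. Hence $0<Z<s_aV<Ns_a$. Both range conditions hold, and $x\ne0$.

By the fourth, $Y'<1-M\eta$. By (4), this is below $\theta'$, even after rounding. By the fifth, each comparison $Y_{ij}<\theta_{ij}$ is decided by the first $K$ digits. The accept bit is the conjunction of these comparisons.

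*Cost.* Fix $i$, $j$ and a digit position. Whether that digit of $Y_{ij}$ is less than, or equal to, the corresponding digit of the rounded $\theta_{ij}$ is a predicate of at most four secret digits. Lemma 1 evaluates it at cost $O(1)$. The flag and the accept bit are Boolean functions of $O(K^3)$ such lookups.

Two field inversions give $a^{-1}$ and $(a+1)^{-1}$. The divisions in (2) are exact over the integers, so $s_a$ and $o_a$ are public affine combinations of these inverses. Two more multiplications give $s_aV$ and $\beta x$. Every step is silent. ∎

## E Proofs of Theorem 3 and Corollary 1 (Security and Cost)

**Choice of $K$.** The finite-precision trial uses $O(K^2)$ arithmetic operations, comparisons and exponentials, on numbers of $O(\kappa)$ bits. The arguments of the exponentials are $O(\kappa^2)$ in absolute value. Taylor expansion therefore gives a Boolean circuit of size polynomial in $\kappa$, with an absolute exponent. On inputs outside the intended ranges, its output is irrelevant.

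Consequently, there is an absolute integer $c_1$ such that the row sums of $A$, and the block size $B$ in both uses of Lemma 3, are $O(\kappa^{c_1})$. The value of $K$ affects only the hidden factor. Put $K=8cc_1+5$. Since $M>w^{1/8}/2$, we have $M^{K-4}=\Omega(\kappa^{c_1}w^{1/8})$. For large $p$, the row sums are at most $M^K$, and
$$2M^{4-K}\le1/(2B).$$

**Proof of Theorem 3.** We make three replacements. Each changes the joint distribution of the view and the output by at most $(O(d)+\mathsf{poly})2^{-2\kappa}$.

First, by Theorem 2, replace the outputs of Phase 1 by independent uniform variables that are independent of the view. If more than $2^\kappa$ outputs are needed, split them among $O(1)$ calls. The trials and their flags are now independent.

Second, by Lemmas 3 and 5, replace Phase 2 by an exact evaluation of all finite-precision trials, with openings that are independent of the trials.

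Third, replace each finite-precision trial by Algorithm 2.

The view now depends on the trials only through their accept bits. By Lemma 4, the expected number of accepted trials is at least $2(d+8\kappa)$. By the Chernoff bound, at least $d$ are accepted, except with probability $e^{-2\kappa}$.

Conditioned on the accept bits, the accepted outputs are independent, and each has the distribution in Lemma 4. Since $Q''\ge\sigma\kappa$, this distribution is within $2e^{-\kappa^2/2}$ of $\mathcal D_\sigma$. The total error is
$$(O(d)+\mathsf{poly})\,2^{-2\kappa}\le d\,2^{-\kappa}.$$

There are $O(d+\kappa)$ trials, and each uses $O(1)$ outputs of UniGen. By Theorem 2 and Lemmas 3 and 5, every phase costs $O(d)+\mathsf{poly}$. Failures do not affect the expectation, as in Appendix C. All groups, batches and blocks have size $\mathsf{poly}$ and run in parallel, which gives the bounds on layers and local work. ∎

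**Proof of Corollary 1.** Run GaussGen once, before training, with $Td$ outputs. By Theorem 3, the execution is within distance $\zeta=Td\,2^{-\kappa}$ of one in which a trusted dealer supplies independent noise. This proves integrity.

In the dealer's execution, each round is $(\Delta^2/2\sigma^2)$-zCDP, since reduction modulo $p$ is post-processing. The whole view is thus $(\epsilon,\delta)$-DP by Section 2.1. Passing to the real execution on both neighboring datasets adds $(1+e^\epsilon)\zeta$ to $\delta$. The communication bound follows from Theorem 3 and the realization in Section 2.2. ∎
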